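# Structural Controllability of Driftless Bilinear Systems with One Zero Pattern per Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilinear systems in which each input matrix has its own zero pattern and all remaining entries are independent parameters. The patterns form a directed graph on $n\ge 2$ vertices with one arc color per input. We prove that generic matrices with these patterns act irreducibly on $\mathbb C^n$ exactly when the graph is strongly connected, satisfies two matching conditions, and does not wind around a colored cycle of length less than $n$. In that case the Lie algebra they generate is $\mathfrak{gl}(n)$, $\mathfrak{sl}(n)$, $\mathfrak{so}(n)$ or $\mathfrak{sp}(n)$. Its type is determined by the loops of the graph and by a reversal symmetry of closed walks, which can occur only in bipartite graphs. This gives necessary and sufficient conditions for structural controllability of driftless systems on $\mathrm{GL}^+(n)$ and $\mathrm{SL}(n)$, and of systems on $\mathrm U(n)$ and $\mathrm{SU}(n)$ with or without drift. It also gives a formula for the minimum number of inputs sharing a given pattern.

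**Key words.** Bilinear systems, structural controllability, Lie algebra rank condition, colored graphs, representation theory

## 1. Introduction

In a bilinear system, each input scales a fixed collection of couplings between the states. One usually knows which couplings an input acts on more reliably than their strengths. For linear systems, Lin [9] showed that such information decides generic controllability, through a connectivity condition and a matching condition. For bilinear systems, the basic criterion is the Lie algebra rank condition (LARC) [2, 6], and the corresponding problem is to read the system Lie algebra from the zero patterns.

Cheng, Zhang and Li [3] represented standard basis elements of $\mathfrak{so}(n)$ by edges and by transpositions, and characterized controllability on $\mathrm{SO}(n)$ by connectivity and by permutation cycles. They also observed that two inputs can suffice, instead of $n-1$, when one input acts on many edges at once. Their correspondence does not cover such inputs. It also needs a replacement on the special linear group: the pair $E_{13},E_{31}$ passes the permutation test of [3, Proposition 4.1], but generates only a copy of $\mathfrak{sl}(2)$.

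The closest work on zero patterns is that of Tsopelakos, Belabbas and Gharesifard [14]. They obtained graph criteria when the number of inputs is left free, and a randomized test when it is prescribed; see also the account in [4]. Wang, Li, Li, Petersen and Shi [16, 17] added a drift, and gave accessibility criteria under hypotheses on the components of the control graph. In these graph criteria, every controlled entry can in effect be actuated separately.

In this paper the number of inputs and the pattern of each input are prescribed arbitrarily. We determine when generic matrices with these patterns act irreducibly (Theorem 3.3). We then prove that in the irreducible case only four Lie algebras occur, and we identify each from the graph (Theorem 4.3). Thus no pattern forces an irreducible exceptional algebra, a nonclassical tensor product, or any other nonstandard representation. For example, the driftless system is structurally controllable on $\mathrm{GL}^+(n)$ if and only if it has at least two inputs and its graph has a loop, is strongly connected, and satisfies two matching conditions.

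Section 2 fixes the notation. Section 3 treats irreducibility, and Section 4 classifies the Lie algebras. Section 5 derives the controllability criteria and the minimum number of inputs. The classical results used in the proofs are stated in the appendix.

## 2. Preliminaries

### 2.1. The Lie Algebra Rank Condition

We consider the system

$$
\dot X(t)=\Bigl(\sum_{c=1}^m u_c(t)B_c\Bigr)X(t),\qquad X(0)=I, \tag{2.1}
$$

on a connected matrix Lie group with Lie algebra $\mathfrak g$, where $B_c\in\mathfrak g$ and the inputs are real and piecewise constant. The system *with drift* is obtained by fixing $u_1\equiv1$. A system is *controllable* if its reachable set is the whole group, and *accessible* if this set has nonempty interior.

**Theorem 2.1 (LARC [2, 6]).** *With or without drift, the system is accessible if and only if $B_1,\dots,B_m$ generate $\mathfrak g$. If there is no drift, or if the group is compact, this is equivalent to controllability.*

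### 2.2. Zero Patterns and Colored Graphs

Throughout, $n\ge2$ and $V=\{1,\dots,n\}$. Let $D_1,\dots,D_m\subseteq V\times V$ be nonempty patterns. They may overlap or coincide. The associated *colored graph* $G=(V,\mathcal E)$ has an arc $e$ with tail $s(e)=s$, head $t(e)=t$ and color $c(e)=c$ for each $(s,t)\in D_c$. Given weights $x\in\mathbb C^{\mathcal E}$, put

$$
B_c=B_c(x)=\sum_{c(e)=c}x_eE_{s(e)t(e)},
$$

where $E_{st}$ is a matrix unit. Let $L(x)$ be the complex Lie algebra generated by these matrices. Lie algebras are complex until Section 5, and $\mathfrak{sp}(n)$ consists of $n\times n$ matrices. A property is *generic* if it holds outside a proper algebraic set of weights.

Walks are directed and have a specified starting vertex. A *cycle* is a simple directed cycle, and a *loop* is a cycle of length one. The *word* of a walk is its sequence of colors. For a word $w=c_1\cdots c_k$, write $\bar w=c_k\cdots c_1$ and $B_w=B_{c_1}\cdots B_{c_k}$. Then

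$$
(B_w)_{st}=\sum_\gamma x^\gamma, \tag{2.2}
$$

where $\gamma$ runs over the walks from $s$ to $t$ with word $w$, and $x^\gamma$ is the product of the weights along $\gamma$.

The tuple $(B_c)$ is *irreducible* if it has no common invariant subspace other than $0$ and $\mathbb C^n$. By Burnside's theorem, this means that the matrices $B_w$ span the full matrix algebra. It is therefore a Zariski open condition on $x$.

## 3. Graph-Theoretic Characterization of Irreducibility

### 3.1. Obstructions to Irreducibility

Two examples show that connectivity is not enough.

**Example 3.1.** Let every $D_c$ be the star with arcs $1\to v$ and $v\to1$ for $v=2,\dots,n$. On vectors with zero first coordinate, $B_cz=0$ is a single linear equation. If $m<n-1$, the matrices have a common null vector for all weights.

**Example 3.2.** Color the cycle $1\to2\to3\to4\to1$ with the word $1212$, and take unit weights. Then $B_1=E_{12}+E_{34}$ and $B_2=E_{23}+E_{41}$ have no common null vector. However, both commute with the nonscalar matrix $(B_1+B_2)^2$, so the pair is reducible.

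To describe the second obstruction, call a map $h:V\to\mathbb Z/p\mathbb Z$ a *winding of period* $p\ge1$ if $h(t(e))=h(s(e))+1$ for every arc $e$, and $c(e)$ depends only on $h(s(e))$. We use the following conditions.

- **(C1)** $G$ is strongly connected.
- **(C2)** For every $U\subseteq V$,
$$
|\{(t(e),c(e)):s(e)\in U\}|\ge|U|,\qquad |\{(s(e),c(e)):t(e)\in U\}|\ge|U|.
$$
- **(C3)** $G$ has no winding of period $p<n$.

Condition (C2) is a two-sided form of Lin's condition on dilations, in the colored version used for switched linear systems [10]. By Hall's theorem, it amounts to two bipartite matching problems. Under (C1), a winding of given period is determined by its value at one vertex. Hence (C1)–(C3) can be tested in polynomial time. The case $p=1$ of (C3) says that $m\ge2$, and it is the only case to check when $G$ has a loop.

**Theorem 3.3.** *If (C1)–(C3) hold, then $(B_c(x))$ is irreducible for generic $x$. Otherwise it is reducible for every $x$.*

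### 3.2. Mapping Cycles to a Determinant

The *color vector* of a walk is the vector in $\mathbb Z^m$ that counts its arcs of each color. Let $\Lambda\subseteq\mathbb Q^m$ be the span of the color vectors of the cycles. In this subsection the weights are indeterminates, $K=\mathbb C(x)$, and $\bar K$ is an algebraic closure of $K$. Put

$$
F(x,y)=\det\Bigl(I-\sum_c y_cB_c(x)\Bigr).
$$

**Lemma 3.4.** *If (C1) holds and $\dim\Lambda\ge2$, then $F$ is irreducible in $\bar K[y]$.*

*Proof.* We first prove irreducibility in $\mathbb C[x,y]$, by a classical argument. Expanding the determinant gives

$$
f(x):=F(x,1,\dots,1)=\sum_{\mathcal C}(-1)^{|\mathcal C|}x^{\mathcal C},
$$

where $\mathcal C$ runs over the families of vertex-disjoint cycles. Every arc lies on a cycle, so $f$ has degree one in each variable.

Suppose $f=f_1f_2$ with nonconstant factors, normalized by $f_i(0)=1$. Each variable occurs in exactly one factor, so the arcs fall into two classes. There is no cancellation in the product, and each monomial of $f_i$ is a monomial of $f$. It follows that every cycle lies in one class. By (C1), two cycles of different classes share a vertex. The product of their monomials then occurs in $f$, which is impossible.

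Thus $f$ is irreducible. The substitution $x_e\mapsto y_{c(e)}x_e$ is an automorphism of $\mathbb C[x,y^{\pm1}]$ taking $f$ to $F$, and no $y_c$ divides $F$. Hence $F$ is irreducible in $\mathbb C[x,y]$, and so in $K[y]$.

Write $F=F_1\cdots F_r$ with $F_j\in\bar K[y]$ irreducible and $F_j(0)=1$. These factors are distinct and conjugate over $K$. Suppose $r\ge2$.

Fix an arc $e$, and let $k\subset\bar K$ be the algebraic closure of the field generated over $\mathbb C$ by the other weights. Write $F=P+x_eQ$. Then $P,Q\in k[y]$ are coprime, with $P(0)=1$, $Q(0)=0$ and $Q\neq0$. Theorem A.1 gives

$$
P=\mathsf P(\varphi,\psi),\qquad Q=\mathsf Q(\varphi,\psi)
$$

with coprime binary forms $\mathsf P,\mathsf Q$. The form $\mathsf P+x_e\mathsf Q$ has no zero in $\mathbb P^1(k)$. So $F$ is, up to a constant, a product of polynomials $\varphi-\mu_j\psi$ with each $\mu_j$ transcendental over $k$. These are irreducible over $\bar K$ by Theorem A.1. They are therefore the $F_j$ up to constants, and $F_1,F_2$ span the same space as $\varphi,\psi$. Consequently,

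$$
\partial F/\partial x_e=Q\ \text{ is a form of degree } r \text{ in } F_1,F_2,\text{ with coefficients in }\bar K.
$$

This holds for every arc $e$. With $\theta_c=y_c\,\partial/\partial y_c$, we obtain

$$
\theta_cF=\sum_{c(e)=c}x_e\frac{\partial F}{\partial x_e}\equiv\alpha_cF_2^{\,r}\pmod{F_1}
$$

for some $\alpha_c\in\bar K$. Take any $\xi\in\bar K^m$ with $\sum\xi_c\alpha_c=0$, and put $\theta=\sum\xi_c\theta_c$. Then $F_1$ divides $\theta F$, and hence divides $\theta F_1$. But $\theta F_1$ has degree at most $\deg F_1$ and has zero constant term. Thus $\theta F_1=0$.

Every exponent vector of $F_1$ is therefore orthogonal to all such $\xi$, so these exponents lie on one line through the origin. The conjugates of $F_1$ have the same exponents, so the exponents of $F$ lie on that line too. They include the color vectors of all cycles, contradicting $\dim\Lambda\ge2$. ∎

The determinant $F$ does not detect subspaces on which every linear combination of the $B_c$ is nilpotent. We exclude these by replacing the $y_c$ with matrices, a device from the theory of free loci [8].

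**Lemma 3.5.** *If (C1) and (C2) hold and $\dim\Lambda\ge2$, then $(B_c(x))$ is irreducible for generic $x$.*

*Proof.* By Burnside's theorem, it suffices to prove irreducibility on $\bar K^n$. Call an invariant subspace or a quotient *inert* if $I-\sum y_cB_c$ has determinant $1$ on it.

Suppose there is a proper nonzero invariant subspace. By Lemma 3.4, either it or its quotient is inert. Transposition reverses all arcs and preserves the hypotheses, so we may assume that there is a nonzero inert subspace. The sum $W$ of all inert subspaces is inert. It is Galois invariant, and hence defined over $K$.

Let $Y_1,\dots,Y_m$ be $d\times d$ matrices of new indeterminates. Then

$$
\Phi:=\det\Bigl(I-\sum_cB_c\otimes Y_c\Bigr)=\Phi'\Phi'',
$$

where $\Phi'$ and $\Phi''$ are the determinants for $W$ and for the quotient. Both lie in $K[Y]$ and have constant term $1$. By Gauss's lemma, they lie in $\mathbb C[x,Y]$.

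Each $x_e$ occurs in only $d$ rows, so $\deg_{x_e}\Phi\le d$. At $Y_c=y_cI$, the factor $\Phi''$ becomes $F^d$, so $\deg_{x_e}\Phi''\ge d$. Hence $\Phi'$ is independent of $x$. Setting $x=0$ shows that $\Phi'=1$. Thus $\sum_c B_c|_W\otimes Y_c$ is nilpotent for all matrices $Y_c$ of every size.

Given a word $w=c_1\cdots c_d$, take $Y_c=\sum_{c_k=c}E_{k,k+1}$, with indices modulo $d$. The trace of the $d$th power of this nilpotent matrix is $d\operatorname{tr}(B_w|_W)$. So every nonempty word has zero trace on $W$, and the algebra spanned by these words consists of nilpotent operators on $W$. By Engel's theorem, the $B_c$ have a common null vector.

On the other hand, stack $B_1,\dots,B_m$ into an $mn\times n$ matrix. Its nonzero entries are distinct indeterminates, so (C2) and Hall's theorem show that it has rank $n$. This is a contradiction. ∎

### 3.3. Refining the Colors

*Proof of Theorem 3.3.* (Necessity): If (C1) fails, a proper nonzero coordinate subspace is invariant. If (C2) fails, the $B_c$ or their transposes have a common null vector.

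Suppose (C1) holds and $h$ is a winding of period $p<n$. Some level set of $h$ has at least two vertices. Let $\Pi$ be the coordinate projection onto it, and let $w_0$ be the common word of the walks of length $p$ starting in it. By (2.2),

$$
\Pi B_w\Pi=\begin{cases}(\Pi B_{w_0}\Pi)^j&\text{if } w=w_0^j,\\ 0&\text{otherwise},\end{cases} \tag{3.1}
$$

as operators on the range of $\Pi$. These operators commute, so the $B_w$ do not span the full matrix algebra.

(Sufficiency): We use induction on $|\mathcal E|-m\ge0$. By Lemma 3.5, we may assume $\dim\Lambda=1$.

Fix a base vertex. Let $h(v)\in\mathbb Q^m/\Lambda$ be the class of the color vector of a walk from the base vertex to $v$. This is well defined by (C1). If $\varepsilon_c$ denotes the class of the $c$th unit vector, then

$$
h(t(e))-h(s(e))=\varepsilon_{c(e)}. \tag{3.2}
$$

Suppose first that two arcs of the same color have tails with different values of $h$. Recolor every arc $e$ by the pair $(c(e),h(s(e)))$. This preserves (C1)–(C3) and increases the number of colors. By induction, the new tuple is irreducible for generic $x$.

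Choose a linear functional $\xi$ on $\mathbb Q^m/\Lambda$ that is injective on $h(V)$ and integral on each $\varepsilon_c$. Put $\Delta(\tau)=\operatorname{diag}(\tau^{\xi(h(v))})$ for $\tau\in\mathbb C^*$. By (3.2),

$$
\Delta(\tau)^{-1}B_c\Delta(\tau)=\tau^{\xi(\varepsilon_c)}B_c .
$$

If $W$ is invariant under the original tuple, then so is $\Delta(\tau)W$, and so is its limit $W_0$ in the Grassmannian as $\tau\to0$. Moreover, $W_0$ is invariant under every $\Delta(\tau)$, and hence under the projections onto the level sets of $h$. It is therefore invariant under the new tuple. Since $\dim W_0=\dim W$, the original tuple is irreducible whenever the new one is.

In the remaining case, $h(s(e))$ depends only on $c(e)$. Form a graph on $h(V)$ with one arc for each color, running from $h(s(e))$ to $h(t(e))$. It is strongly connected. By (3.2), the color vector of any of its cycles lies in $\Lambda$. A line contains at most one nonzero $0$–$1$ vector, so this graph is a single cycle.

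Thus $h$ defines a winding, and (C3) forces $h$ to be injective. So $G$ is an $n$-cycle with $n$ different colors, and any nonzero weights give an irreducible tuple. ∎

## 4. Classification of the System Lie Algebra via Representation Theory

### 4.1. Mirrors of Colored Graphs

Irreducibility leaves several possibilities for the Lie algebra.

**Example 4.1.** Recolor the cycle of Example 3.2, keeping unit weights. Each of the following colorings satisfies (C1)–(C3).

| Word | Matrices | Reversed word can be read from | Lie algebra |
|---|---|---|---|
| $1122$ | $E_{12}+E_{23},\ E_{34}+E_{41}$ | vertex $3$ | $\mathfrak{so}(4)$ |
| $1112$ | $E_{12}+E_{23}+E_{34},\ E_{41}$ | vertex $4$ | $\mathfrak{sp}(4)$ |
| $1123$ | $E_{12}+E_{23},\ E_{34},\ E_{41}$ | no vertex | $\mathfrak{sl}(4)$ |

The outcome depends on whether the reversed word can be read along the same arcs, and on the parity of its starting point.

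A strongly connected graph is *bipartite* if all its cycles have even length. Its vertices then split into two *sides*, and every arc joins one side to the other.

**Definition 4.2 (Mirror).** Let $G$ be strongly connected and bipartite. Consider a bijection $\gamma\mapsto\gamma'$ of the set of closed walks of positive length such that

1. $\gamma'$ uses each arc as many times as $\gamma$ does;
2. the word of $\gamma'$ is the reverse of the word of $\gamma$.

It is an *even mirror* if $\gamma$ and $\gamma'$ always start on the same side, and an *odd mirror* if they always start on opposite sides. A *mirror* is an even or odd mirror. Graphs that are not bipartite have none.

For instance, let $\rho$ be a permutation of $V$. Suppose that sending each arc $s\to t$ to the arc $\rho(t)\to\rho(s)$ of the same color maps every cycle of a bipartite $G$ onto itself. Then $\rho$ induces a mirror, because the arcs of a closed walk decompose into cycles.

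**Theorem 4.3.** *Suppose $G$ satisfies (C1)–(C3). Then for generic $x$ the Lie algebra $L(x)$ is, up to conjugation,*

1. *$\mathfrak{gl}(n)$, if $G$ has a loop;*
2. *$\mathfrak{so}(n)$, if $G$ has an even mirror;*
3. *$\mathfrak{sp}(n)$, if $G$ has an odd mirror;*
4. *$\mathfrak{sl}(n)$, in all other cases.*

**Example 4.4.** Replace each edge of a tree on $n\ge3$ vertices by two opposite arcs, using one color per edge. The identity permutation induces an even mirror. The resulting algebra $\mathfrak{so}(n)$ corresponds to the spanning trees of [3].

For the patterns of $E_{23}+E_{41}$, $E_{12}$, $E_{21}$, $E_{34}$, $E_{43}$, the permutation $(12)(34)$ induces an odd mirror. This explains the Lie algebra of dimension $10$ found in [16, Example 4].

### 4.2. Passing to Subgraphs

Assume (C1)–(C3) for the rest of Section 4. Let $\Omega$ be the set of weights for which $(B_c(x))$ is irreducible and $\dim L(x)$ is maximal. By Theorem 3.3, it is nonempty and Zariski open.

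An irreducible subalgebra of $\mathfrak{gl}(n)$ is semisimple, or is the sum of a semisimple algebra and the scalars. There are only finitely many such subalgebras up to conjugation. We may therefore fix one, denoted $\mathfrak l$, such that $L(x)$ is conjugate to $\mathfrak l$ for all $x$ in a Zariski dense set $\Omega_0\subseteq\Omega$.

The next lemma lets us study $\mathfrak l$ at any weights, including those that vanish outside a subgraph. Its closedness argument is that of Vinberg's finiteness theorem [15].

**Lemma 4.5.** *For every $x\in\mathbb C^{\mathcal E}$:*

1. *each element of $L(x)$ has the same characteristic polynomial as some element of $\mathfrak l$;*
2. *each semisimple subalgebra of $L(x)$ is conjugate to a subalgebra of $\mathfrak l$.*

*Proof.* Let $\pi$ be the map on $m$-tuples of matrices whose coordinates are finitely many traces of nonempty words generating all conjugation invariants (Theorem A.2). Let $\mathbf L$ be the connected group with Lie algebra $[\mathfrak l,\mathfrak l]$.

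If $\pi$ vanishes at a tuple in $\mathfrak l^m$, that tuple generates a Lie algebra of nilpotent matrices. This algebra lies in the nilradical of a Borel subalgebra of $[\mathfrak l,\mathfrak l]$, so a one-parameter subgroup of $\mathbf L$ contracts the tuple to zero. By Theorem A.2, $\pi(\mathfrak l^m)$ is closed.

This closed set contains $\pi(B(x))$ for $x\in\Omega_0$, and hence for all $x$. So for each $x$ there is a tuple $B'\in\mathfrak l^m$ with the same semisimplification as $B(x)$. Evaluating a Lie polynomial at both tuples proves (1).

Both $L(x)$ and the Lie algebra generated by $B'$ map onto the Lie algebra of the common semisimplification. Let $\mathfrak s\subseteq L(x)$ be semisimple. By complete reducibility, passing to the semisimplification does not change the isomorphism class of $\mathbb C^n$ as an $\mathfrak s$-module. By Levi's theorem, the image of $\mathfrak s$ lifts to a subalgebra of $\mathfrak l$. By complete reducibility again, this lift is conjugate to $\mathfrak s$. ∎

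### 4.3. Lie Algebras of Cycles

For a subgraph $C$, let $L_C$ be the algebra $L(x)$ with weights $1$ on $C$ and $0$ elsewhere. Say that a matrix has *type* $(1,-1)$ if its eigenvalues, with multiplicity, are $1,-1,0,\dots,0$.

We use two observations. First, if $S\in L_C$ is diagonalizable, then $L_C$ contains the components of each of its elements in the eigenspaces of $\operatorname{ad}S$. This way of separating couplings is standard; see [1], and the torus arguments in [7, Chapter 1].

Second, if $L_C$ is generated by normal matrices, then

$$
[X^*,Y]\in L_C\qquad\text{for all }X,Y\in L_C. \tag{4.1}
$$

Indeed, for a normal matrix $N$ the operator $\operatorname{ad}N$ is normal, so its adjoint $\operatorname{ad}N^*$ is a polynomial in it. The adjoints of the generators therefore normalize $L_C$, and so does the Lie algebra they generate.

**Lemma 4.6.** *Let $C$ be a cycle of length $\ell$ with at least two colors. Then at least one of the following holds.*

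1. *$L_C$ contains a matrix of type $(1,-1)$.*
2. *The length $\ell$ is even, the least period of the cyclic word of $C$ is odd, and $L_C$ contains a copy of $\mathfrak{sl}(2)$ acting on $\mathbb C^n$ as $\mathbb C^2\oplus\mathbb C^2$ plus a trivial module.*

*Proof.* Number the vertices of $C$ by $\mathbb Z/\ell\mathbb Z$ and work on their span. Then $S=\sum_cB_c=\sum_kE_{k,k+1}$. The matrices $S$ and $S-2B_c$ are signed permutation matrices and generate $L_C$, so (4.1) applies.

Put $\zeta=e^{2\pi i/\ell}$. Let $g_j=\ell^{-1/2}(\zeta^{jk})_k$ be the orthonormal eigenvectors of $S$, and let $T_{ij}=g_ig_j^*$. Write the indicator function of the set of tails of color $c$ as $k\mapsto\sum_a\beta_c(a)\zeta^{ak}$. Then $\beta_c(-a)=\overline{\beta_c(a)}$, and

$$
B_c=\sum_{a,j}\beta_c(a)\zeta^jT_{j+a,j},\qquad [S,T_{ij}]=(\zeta^i-\zeta^j)T_{ij}.
$$

Let $R$ be the set of $a\neq0$ for which some $\beta_c(a)$ is nonzero. It is nonempty. A shift by $q$ preserves the word exactly when $\zeta^{aq}=1$ for all $a\in R$. Hence the subgroup $\langle R\rangle$ has order equal to the least period $p$ of the word.

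If $z\neq z'$ lie on the unit circle, the only ordered pairs on that circle with difference $z-z'$ are $(z,z')$ and $(-z',-z)$. So if $\ell$ is odd, or if $\ell/2\in R$, some eigencomponent of some $B_c$ is a nonzero multiple of a single $T_{ij}$ with $i\ne j$. Then $[T_{ij},T_{ij}^*]=T_{ii}-T_{jj}$ gives (1).

Otherwise $\ell$ is even and $\ell/2\notin R$. Write $j'=j+\ell/2$ and $H_j=T_{jj}-T_{j'j'}$. For each $a\in R$ and each $j$, taking an eigencomponent gives

$$
X=T_{j+a,j}+\omega\,T_{j',j'+a}\in L_C,\qquad|\omega|=1.
$$

The four indices are distinct. By (4.1), $L_C$ contains

$$
[X,X^*]=H_{j+a}-H_j\qquad\text{and}\qquad[X^*,[X,X^*]]=2X^*.
$$

Thus $X$ and $X^*$ generate the copy of $\mathfrak{sl}(2)$ described in (2). Summing differences shows that $H_{j+a}-H_j\in L_C$ for all $a\in\langle R\rangle$. If $p$ is even, take $a=\ell/2$ to obtain $-2H_j\in L_C$, which gives (1). If $p$ is odd, (2) holds. ∎

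**Lemma 4.7.** *Let $C$ be the union of two monochromatic cycles of different colors, neither a loop, with exactly one common vertex. Then $L_C$ contains a matrix of type $(1,-1)$.*

*Proof.* Call the colors $1$ and $2$, and the common vertex $o$. Both $B_1$ and $B_2$ are normal. Let $\ell$ be the length of the first cycle, and let $u$ and $v$ be the successor and predecessor of $o$ on the second. Then

$$
B_2=E_{ou}+E_{vo}+B',\qquad B_1B'=B'B_1=0.
$$

For $\eta=\pm1$, let $P_\eta$ be the orthogonal projection onto $\ker(B_1-\eta I)$. When it is nonzero, it has rank one and its $(o,o)$ entry is $1/\ell$. The component of $B_2$ in the $\eta$-eigenspace of $\operatorname{ad}B_1$ is

$$
X_\eta=P_\eta E_{ou}+E_{vo}P_{-\eta}.
$$

If $\ell$ is odd, then $P_{-1}=0$ and $\ell[X_1,X_1^*]=P_1-E_{uu}$ has type $(1,-1)$. If $\ell$ is even, then

$$
\ell[X_\eta,X_\eta^*]=P_\eta-P_{-\eta}+E_{vv}-E_{uu}.
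$$

Subtracting these two elements gives $P_1-P_{-1}\in L_C$. ∎

### 4.4. Determination of the Lie Algebra

**Proposition 4.8.** *If $G$ has a loop, then $\mathfrak l=\mathfrak{gl}(n)$. Otherwise $\mathfrak l$ is conjugate to $\mathfrak{sl}(n)$, $\mathfrak{so}(n)$ or $\mathfrak{sp}(n)$.*

*Proof.* By Lemma 4.5, a cycle of length $\ell$ gives an element of $\mathfrak l$ with eigenvalues

$$
1,\zeta,\dots,\zeta^{\ell-1},0,\dots,0,\qquad\zeta=e^{2\pi i/\ell}. \tag{4.2}
$$

Since $\mathfrak l$ contains the semisimple parts of its elements, we may take this element to be diagonalizable.

For a loop, this element has nonzero trace. So $\mathfrak l$ contains the scalars, and $[\mathfrak l,\mathfrak l]$ contains a conjugate of $\operatorname{diag}(n-1,-1,\dots,-1)$. Theorem A.3 gives $\mathfrak l=\mathfrak{gl}(n)$.

Now suppose that there is no loop. Then $\mathfrak l\subseteq\mathfrak{sl}(n)$ is semisimple. Assume that it is none of the three listed algebras. By Theorem A.3 and Lemma 4.5, neither $\mathfrak l$ nor any $L_C$ contains a matrix of type $(1,-1)$. We derive a contradiction in four steps.

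*Step 1: no cycle length is a prime power.* In a basis of weight vectors, a Cartan subalgebra of $\mathfrak l$ is a space of diagonal matrices defined by rational linear equations. Applying a $\mathbb Q$-linear map $\phi:\mathbb Q(\zeta)\to\mathbb Q$ to the list (4.2) therefore gives the eigenvalues of another element of $\mathfrak l$.

Suppose $\ell$ is a power of a prime $q$, and let $\omega$ be a primitive $q$th root of unity. For $\eta^\ell=1$, the field trace from $\mathbb Q(\zeta)$ to $\mathbb Q$ is

$$
\operatorname{Tr}\eta=\ell\,\mathbf 1_{\eta=1}-(\ell/q)\,\mathbf 1_{\eta^q=1}.
$$

So $\phi(z)=\ell^{-1}\operatorname{Tr}(z-\omega^{-1}z)$ satisfies $\phi(\eta)=\mathbf 1_{\eta=1}-\mathbf 1_{\eta=\omega}$. This produces an element of type $(1,-1)$, which is excluded.

*Step 2: some cycle has at least two colors.* Suppose all cycles are monochromatic. Since $m\ge2$ and $G$ is strongly connected, two cycles of different colors meet. If they share two vertices, a segment of one, closed up along the other, gives a cycle with two colors. So they share exactly one vertex, contradicting Lemma 4.7.

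*Step 3: $n\le8$.* By Step 2 and Lemmas 4.5 and 4.6, $\mathfrak l$ contains a subalgebra $\mathfrak s\cong\mathfrak{sl}(2)$ for which $\mathbb C^n$ has Dynkin index $2$.

Write $\mathfrak l=\mathfrak l_1\oplus\dots\oplus\mathfrak l_k$ as a sum of simple ideals, and $\mathbb C^n=W_1\otimes\dots\otimes W_k$ accordingly. Let $j_i$ be the index of the projection $\mathfrak s\to\mathfrak l_i$. Comparing trace forms gives

$$
2=\sum_i j_i\,\operatorname{ind}(W_i)\,\frac n{\dim W_i}.
$$

If $k=1$, Theorem A.4 gives $n=7$ or $n=8$.

If $k\ge2$, any $i$ with $j_i>0$ has $n=2\dim W_i$. Thus $\mathfrak l=\mathfrak l_i\oplus\mathfrak{sl}(2)$ acts on $W_i\otimes\mathbb C^2$. The list (4.2) then splits into $n/2$ ordered pairs with a common difference. This difference is nonzero, since $1$ is a simple eigenvalue. Each pair thus contains a nonzero eigenvalue, which is simple, so the pairs are distinct. At most two of them lie on the unit circle, and at most two contain $0$. Hence $n\le8$.

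*Step 4: $G$ has a winding of period $3$.* By Steps 1 and 3, every cycle has length $6$. By Lemma 4.6, the word of every cycle is invariant under a shift by $3$. There is also a map $h:V\to\mathbb Z/6\mathbb Z$ that increases by one along every arc.

Fix a cycle $C$. At most two vertices lie outside $C$, and they carry no cycle. So every arc outside $C$ lies on a path of length at most $3$ that has its ends on $C$ and its interior outside $C$. Replace the segment of $C$ between these ends by this path. Because of $h$, the result is again a $6$-cycle, and it shares at least three consecutive arcs with $C$.

Both words are invariant under a shift by $3$, so they agree in every position. Therefore $c(e)$ depends only on $h(s(e))$ modulo $3$. Since $n\ge6$, this contradicts (C3). ∎

*Proof of Theorem 4.3.* If $G$ has a loop, Proposition 4.8 gives $L(x)=\mathfrak{gl}(n)$ on $\Omega$. Assume from now on that it has none.

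For bipartite $G$, let $Z$ be the diagonal matrix with entries $1$ on one side and $-1$ on the other, so that $ZB_c=-B_cZ$. By (2.2), $G$ has an even mirror ($\sigma=1$) or an odd mirror ($\sigma=-1$) exactly when

$$
\operatorname{tr}B_w=\operatorname{tr}B_{\bar w},\qquad\operatorname{tr}(ZB_w)=\sigma\operatorname{tr}(ZB_{\bar w}) \tag{4.3}
$$

are polynomial identities in $x$ for all nonempty words $w$.

Shrink $\Omega_0$ so that the characteristic polynomial of $B=\sum_cB_c$ is not a square on it. This is a Zariski open condition, and it holds at the weights giving (4.2). So $\Omega_0$ remains dense.

**Claim.** *Suppose $G$ is bipartite and the first identity of (4.3) holds. For each $x\in\Omega_0$ there are a sign $\sigma$ and an invertible matrix $M$ such that the second equation of (4.3) holds at $x$, and*

$$
B_cM+MB_c^{\mathsf T}=0\ \text{ for all }c,\qquad M^{\mathsf T}=\sigma M. \tag{4.4}
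$$

*Proof of Claim.* The irreducible tuples $(B_c)$ and $(B_c^{\mathsf T})$ have the same traces of words. So $B_cJ=JB_c^{\mathsf T}$ for an invertible $J$, unique up to a scalar. Both $J^{\mathsf T}$ and $ZJZ$ satisfy the same equations. Hence $J^{\mathsf T}=\pm J$, and $ZJZ=\sigma J$ for some sign $\sigma$.

If $J$ were skew-symmetric, then $(\lambda I-B)J$ would be skew-symmetric, and its determinant would be the square of its Pfaffian. So $J$ is symmetric, and $M=ZJ$ satisfies (4.4). Finally, $B_w^{\mathsf T}=J^{-1}B_{\bar w}J$ gives

$$
\operatorname{tr}(ZB_w)=\operatorname{tr}(B_{\bar w}JZJ^{-1})=\sigma\operatorname{tr}(ZB_{\bar w}).\qquad\blacklozenge
$$

Suppose $G$ has a mirror. The nonempty words span the full matrix algebra at each $x\in\Omega_0$, so some $\operatorname{tr}(ZB_w)$ is nonzero. The sign in the Claim is therefore the sign of the mirror. An irreducible Lie algebra preserves at most one bilinear form up to a scalar. By Proposition 4.8, $\mathfrak l$ is conjugate to $\mathfrak{so}(n)$ for an even mirror, and to $\mathfrak{sp}(n)$ for an odd one.

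Conversely, suppose $\mathfrak l$ is conjugate to $\mathfrak{so}(n)$ or $\mathfrak{sp}(n)$. Then

$$
\operatorname{tr}B_w=(-1)^{|w|}\operatorname{tr}B_{\bar w}
$$

on $\Omega_0$, and hence identically. Both traces have nonnegative coefficients, so $G$ has no closed walk of odd length. The Claim now applies, with its sign determined by $\mathfrak l$. Thus (4.3) holds on $\Omega_0$, and hence identically, so $G$ has a mirror. Without a mirror, therefore, $\mathfrak l=\mathfrak{sl}(n)$.

It remains to pass from $\Omega_0$ to $\Omega$. For $\mathfrak{sl}(n)$ this follows from the dimension. In the other two cases, the existence of a nonzero solution $M$ of (4.4) is a closed condition on $x$, so it holds for all $x$. On $\Omega$, such a solution is invertible because its range is invariant. So $L(x)$ lies in a conjugate of $\mathfrak l$, and equality follows from the dimension. ∎

## 5. Controllability Characterization in Terms of Colored Graphs

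### 5.1. Structural Controllability

We now take the weights in (2.1) to be real. For the unitary groups, we instead take symmetric patterns $D_c$ and complex weights that make every $B_c$ skew-Hermitian. The system is *structurally controllable*, or *structurally accessible*, if it has that property for some such weights. By the LARC, it then has the property generically in each of the group settings below.

**Theorem 5.1.** *For the driftless system (2.1), the following hold.*

1. *It is structurally controllable on $\mathrm{GL}^+(n,\mathbb R)$ if and only if $m\ge2$, $G$ has a loop, and (C1) and (C2) hold.*
2. *If $n\ge3$ and $G$ has no loop, it is structurally controllable on $\mathrm{SL}(n,\mathbb R)$ if and only if (C1)–(C3) hold and $G$ has no mirror.*
3. *The system $\dot z=\sum_cu_cB_cz$ is controllable on $\mathbb R^n\setminus\{0\}$ for generic real weights if and only if (C1)–(C3) hold and $G$ has no even mirror.*

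*With drift, the conditions in (1) and (2) characterize structural accessibility. For symmetric patterns and skew-Hermitian matrices, they characterize structural controllability on $\mathrm U(n)$ and $\mathrm{SU}(n)$, respectively, with or without drift.*

*Proof.* In both the real and the skew-Hermitian settings, the admissible weights form a real form of $\mathbb C^{\mathcal E}$, and so are Zariski dense. The complexification of the real Lie algebra generated by the $B_c$ is $L(x)$. All assertions except (3) now follow from Theorems 2.1, 3.3 and 4.3.

For (3), a failure of (C1) or (C2) gives a proper nonzero real invariant subspace for all weights. If only (C3) fails, take positive weights. The nonnegative matrix $\Pi B_{w_0}\Pi$ in (3.1) has a real eigenvector $z$ in the range of $\Pi$. The invariant subspace generated by $z$ is mapped by $\Pi$ onto $\mathbb Rz$, so it is proper. Controllability thus fails on an open set of weights.

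Suppose (C1)–(C3) hold and the weights are generic. If $G$ has an even mirror, (4.4) has an invertible real symmetric solution, and $z^{\mathsf T}M^{-1}z$ is conserved. Otherwise the real Lie algebra is $\mathfrak{gl}(n,\mathbb R)$, $\mathfrak{sl}(n,\mathbb R)$ or a conjugate of $\mathfrak{sp}(n,\mathbb R)$. Each of the corresponding connected groups is transitive on $\mathbb R^n\setminus\{0\}$. ∎

**Remark 5.2.** For graphs that are not bipartite, all these criteria can be tested in deterministic polynomial time. In a bipartite graph, a mirror is ruled out by a single cycle whose reversed word is not a rotation of its word. In general, under (C1)–(C3), the existence of each kind of mirror is decided with probability one by solving the linear system (4.4) at one random point. We do not give a deterministic polynomial-time test for mirrors.

**Remark 5.3.** In [17] the drift has a pattern $D_0$, and any number of inputs may be chosen from a pattern $D$. Assume both are nonempty. This is the case in which each arc of $D$ has its own color. By Theorem 5.1, structural accessibility on $\mathrm{GL}^+(n,\mathbb R)$ is then equivalent to the following conditions:

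- $D_0\cup D$ is strongly connected and has a loop;
- each $U\subseteq V$ containing no tail of an arc of $D$ has at least $|U|$ out-neighbors in $D_0$;
- each $U\subseteq V$ containing no head of an arc of $D$ has at least $|U|$ in-neighbors in $D_0$.

This replaces the sufficient condition of [17, Theorem 3] by a necessary and sufficient one.

**Example 5.4.** With drift, accessibility on $\mathrm{SL}(n,\mathbb R)$ cannot be replaced by controllability. Take the drift $\gamma E_{31}$ and the input matrix $\alpha E_{12}+\beta E_{23}$. They generate $\mathfrak{sl}(3,\mathbb R)$ generically. Yet along trajectories in $\mathbb R^3$,

$$
\frac d{dt}\bigl(\alpha z_2^2-2\beta z_1z_3\bigr)=-2\beta\gamma z_1^2 .
$$

The right side never changes sign, so no weights make the system controllable.

### 5.2. The Minimum Number of Inputs

Suppose all inputs share one pattern $D$. We can now solve the minimum controllability problem of [14] by a formula. Let $N^+(U)$ and $N^-(U)$ be the sets of out-neighbors and in-neighbors of $U$ in $D$.

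**Theorem 5.5.** *Let $D$ be strongly connected. Consider the driftless system on $\mathrm{GL}^+(n,\mathbb R)$ if $D$ has a loop, and on $\mathrm{SL}(n,\mathbb R)$ otherwise. The least number of inputs with pattern $D$ that makes it structurally controllable is*

$$
\max\Bigl\{2,\ \max_{\emptyset\ne U\subseteq V}\Bigl\lceil\frac{|U|}{|N^+(U)|}\Bigr\rceil,\ \max_{\emptyset\ne U\subseteq V}\Bigl\lceil\frac{|U|}{|N^-(U)|}\Bigr\rceil\Bigr\}.
$$

*For symmetric $D$, the same formula holds on $\mathrm U(n)$ and $\mathrm{SU}(n)$, respectively.*

*Proof.* Let $G$ consist of $m$ copies of $D$. Condition (C2) says that $m|N^\pm(U)|\ge|U|$ for all $U$. Condition (C3) holds exactly when $m\ge2$, since every vertex is the tail of arcs of all colors. So the displayed number is the least $m$ for which (C1)–(C3) hold.

This settles the case with a loop. It also settles $n=2$, where the only irreducible subalgebra of $\mathfrak{sl}(2)$ is $\mathfrak{sl}(2)$ itself. It remains to show that $G$ has no mirror when $D$ has no loop, $n\ge3$ and $m\ge2$.

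If $D$ has a cycle of length $\ell\ge3$, go around it twice with the word

$$
2\,1^{\ell-1}\,2\,2\,1^{\ell-2}.
$$

Every closed walk using the same colored arcs with the same multiplicities is a rotation of this one. The reversed word is not a rotation of the word, so there is no mirror.

Otherwise every arc lies on a $2$-cycle, and some vertex $v$ has distinct neighbors $u$ and $u'$. Take the walk $v,u,v,u',v,u,v$ with word $112212$. Any closed walk with the same arcs and multiplicities consists of three excursions from $v$, with words $11$, $22$ and $12$. Its word is thus a rotation of $112212$ or of $111222$. The reversed word $212211$ is neither. ∎

This number can be computed in polynomial time by bipartite matching. In particular, two inputs suffice for every strongly connected pattern whose vertices can be covered by disjoint cycles.

## 6. Summary

For matrices with prescribed zero patterns and otherwise independent entries, generic irreducibility is decided by connectivity, matchings and windings. In the irreducible case the generic Lie algebra is classical, and its type is decided by loops and mirrors. These results characterize structural controllability for a prescribed set of inputs, without drift on the general and special linear groups, and with or without drift on the unitary groups. Two questions are left open: a deterministic polynomial-time test for mirrors, and a criterion for controllability with drift on the noncompact groups.

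## Appendix A. Results from Algebra and Representation Theory

**Theorem A.1 (Bertini–Krull; see [13, Chapter 3]).** *Let $k$ be algebraically closed of characteristic zero, and let $P,Q\in k[y_1,\dots,y_m]$ be coprime with $P/Q$ nonconstant. There are polynomials $\varphi,\psi\in k[y]$ and coprime binary forms $\mathsf P,\mathsf Q$ over $k$ of the same degree such that $P=\mathsf P(\varphi,\psi)$, $Q=\mathsf Q(\varphi,\psi)$, and $\varphi-\mu\psi$ is irreducible over the algebraic closure of $k(\mu)$, where $\mu$ is an indeterminate.*

The *semisimplification* of a tuple of matrices is the direct sum of its composition factors.

**Theorem A.2 (Artin–Procesi and Hilbert; see [11, 12]).**

1. *The conjugation invariants of $m$-tuples of complex $n\times n$ matrices are generated by finitely many traces of words. Two tuples have the same invariants if and only if their semisimplifications are conjugate.*
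2. *Let a complex reductive group act linearly on a finite-dimensional space $W$, and let $\pi:W\to\mathbb C^N$ be given by homogeneous invariants of positive degree. If every point of $\pi^{-1}(0)$ has $0$ in its orbit closure, then the ring of invariants is finite over the subring generated by the coordinates of $\pi$. In particular, $\pi(W)$ is Zariski closed.*

**Theorem A.3 (Kostant; see [7, Theorems 1.1 and 1.2]).** *Let $\mathfrak g\subseteq\mathfrak{sl}(n)$ be semisimple and irreducible. If it contains a conjugate of $\operatorname{diag}(n-1,-1,\dots,-1)$, then $\mathfrak g=\mathfrak{sl}(n)$. If it contains a conjugate of $\operatorname{diag}(1,-1,0,\dots,0)$, then it is conjugate to $\mathfrak{sl}(n)$, $\mathfrak{so}(n)$ or $\mathfrak{sp}(n)$.*

Normalize the invariant form of each simple Lie algebra so that long roots have squared length $2$. The *Dynkin index* $\operatorname{ind}(W)$ of a module is the ratio of its trace form to this form. For example, the module $\mathbb C^2$ of $\mathfrak{sl}(2)$ has index $1$. The index of a homomorphism of simple Lie algebras is the ratio of the pulled-back form to the form of the source.

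**Theorem A.4 (Dynkin [5, §2]).** *The indices of nontrivial modules and nonzero homomorphisms are positive integers. If a simple Lie algebra has a nontrivial irreducible module $W$ of index at most $2$, then its image is $\mathfrak{sl}(W)$, $\mathfrak{so}(W)$ or $\mathfrak{sp}(W)$, or $W$ is the $7$-dimensional module of $G_2$ or the $8$-dimensional spin module of $\mathfrak{so}(7)$.*
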